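\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\MSR}{\mathrm{MSR}}

\begin{document}

\title[Monotone mean-variance preferences with price jumps]{Monotone and Classical Mean-Variance Portfolio Choice with Price Jumps{\textemdash}Sharp Bounds in the Stochastic Factor Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91G10; 93E20; 60H30}
\keywords{monotone Sharpe ratio; stochastic factor model; jump-diffusion; Heston model}

\begin{abstract}
Trybu{\l}a and Zawisza showed that the monotone and the classical mean-variance problems have the same value in a diffusion model with a stochastic factor. We determine how far apart the values can be when the price jumps, the factor remains a diffusion and the market price of risk is bounded. Let $\rho$ be the correlation of the Brownian motions driving the price and the factor. Suppose that jumps carry at most a share $\delta<1$ of the instantaneous variance, and that the local squared monotone Sharpe ratio is at most $\gamma$ times the classical one, where $1\le\gamma\le1/(1-\delta)$. For $\rho^2<1/2$ we prove that the maximal monotone and classical Sharpe ratios satisfy $1+\MSR^2\le(1+\SR^2)^C$ with $C=\gamma(1-2\rho^2(1-\delta))/(1-2\rho^2)$, and that this exponent is the best possible. For $\rho^2\ge1/2$ and every $\delta>0$, we construct models with $\gamma=1$ in which $\SR$ is arbitrarily small and $\MSR$ is arbitrarily large. For $\rho<-1/\sqrt2$ we also give Heston models with price jumps in which the monotone value becomes infinite at an explicit horizon, while the Markowitz value is finite at all horizons.
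\end{abstract}

\maketitle

\section{Introduction.}

The Markowitz functional
\[
U_\theta(X):=\E[X]-\frac\theta2\operatorname{Var}[X],\qquad X\in\mathcal L^2(P),\quad\theta>0,
\]
may rank a payoff below a smaller one. Maccheroni et al. \cite{MMRT} removed this defect by passing to its smallest monotone majorant
\begin{equation}\label{V}
V_\theta(X):=\inf\left\{\E^Q[X]+\frac1{2\theta}\operatorname{Var}\left[\frac{dQ}{dP}\right]\colon\ Q\ll P,\ \frac{dQ}{dP}\in\mathcal L^2(P)\right\}.
\end{equation}
In one period the two functionals generally select different portfolios. Trybu{\l}a and Zawisza \cite{TZ} found that the difference disappears in a continuous-time diffusion market with a non-tradable factor. They closed their paper by asking what happens in jump-diffusion models.

Their theorem has since been extended to general continuous prices (Strub and Li \cite{SL}, \v{C}ern\'y \cite{Cerny}) and to cone constraints (Shen and Zou \cite{SZ}, Hu et al. \cite{HSX}). With jumps it can fail, as shown by Li et al. \cite{LLP1}, and criteria for equality of the values are known. In semimartingale markets the criterion is that the variance-optimal martingale measure is nonnegative (\v{C}ern\'y \cite{Cerny}, Li et al. \cite{LLP3}). A criterion for jump-diffusions with a factor is given by Li et al. \cite{LLP2}. For independent returns, \v{C}ern\'y et al. \cite{CRS} computed both values by compounding local squared Sharpe ratios. We are not aware of a sharp estimate of the difference between the values when investment opportunities are random. Such an estimate is needed to decide whether the theorem of \cite{TZ} remains approximately true when jumps are a small part of the risk.

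In this paper we obtain it. For initial forward wealth $x$, write the two optimal values as $x+\SR^2/(2\theta)$ and $x+\MSR^2/(2\theta)$. The numbers $\SR$ and $\MSR$ are the maximal Sharpe ratio and the maximal monotone Sharpe ratio (see \cite{Cerny}). We assume that the market price of risk is bounded and that the factor is driven by a Brownian motion having correlation $\rho$ with the Brownian part of the return. Let $\delta<1$ bound the share of jumps in the instantaneous variance, and let $\gamma\in[1,1/(1-\delta)]$ bound the quotient of the local squared Sharpe ratios. We show that
\begin{equation}\label{C}
1+\MSR^2\le(1+\SR^2)^C,\qquad C:=\gamma\,\frac{1-2\rho^2(1-\delta)}{1-2\rho^2},\qquad\text{if }\rho^2<\frac12.
\end{equation}
The exponent does not depend on the horizon, the factor dynamics or the size of the risk premium. It is optimal for each choice of $\rho,\delta,\gamma$ and at each positive level of $\SR$. If $\rho^2\ge1/2$, there is no bound for $\MSR$ in terms of $\SR$, however small $\delta>0$ is. This is so even for $\gamma=1$, that is, when the two problems agree in every market obtained by freezing the factor. The diffusion coefficients in these examples satisfy the assumptions of \cite[Theorem 4.1]{TZ}, and the relative price jumps are arbitrarily small.

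For deterministic coefficients, \eqref{C} with exponent $\gamma$ follows from \cite{CRS}. The remaining factor in $C$ comes from the hedging demand. This demand can make the position so large that one favorable jump takes the wealth far above the investor's target. Only the Markowitz investor is penalized for the excess. For large positions the monotone investor therefore hedges with correlation $\rho$, and the Markowitz investor with correlation $\rho\sqrt{1-\delta}$.

We use the reduction to truncated quadratic utility from \cite{Cerny} and the opportunity process of \v{C}ern\'y and Kallsen \cite{CK}. The quantity $1-2\rho^2$ is familiar from the power transformation of Zariphopoulou \cite{Zari}, as applied in \cite{TZ}. It also appears in the work of Hobson \cite{Hobson} on $q$-optimal measures in diffusion models, where finite-horizon explosions are studied.

Section 2 contains the model and two preparatory computations. Inequality \eqref{C} is proved in Section 3. In Sections 4 and 5 we build a family of explicit models and select their parameters. The main theorem is in Section 6, together with an example showing that the factor cannot be allowed to jump with the price. Section 7 treats the square root factor.

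\section{Description of the model.}

Let $W^1,W^2$ be Brownian motions and let $N(dt,d\zeta)$ be a Poisson random measure on $(0,\infty)^2$ with intensity $dt\,d\zeta$ and compensated measure $\tilde N$. The three are independent and generate the (augmented) filtration. For $\rho\in[-1,1]$ we put $\bar W:=\rho W^1+\sqrt{1-\rho^2}\,W^2$. The interest rate $r$ is constant and the share price satisfies
\begin{equation}\label{model}
dS_t=S_{t-}(r\,dt+\sigma_t\,dR_t),\qquad dR_t=\lambda_t\,dt+dW^1_t+\int\xi_t(\zeta)\tilde N(dt,d\zeta).
\end{equation}
The coefficients are predictable, $\lambda$ is locally bounded, and $j_t:=\|\xi_t\|^2$ is bounded. Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2((0,\infty),d\zeta)$. The volatility $\sigma>0$ may be any process for which $S$ is well defined and positive. The model of \cite{TZ} corresponds to $\xi=0$ and $\lambda_t=\lambda(Z_t)$, where $dZ_t=a(Z_t)dt+b(Z_t)d\bar W_t$.

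\subsection*{Formulation of the problem.}
We fix $T>0$ and denote by $\pi_t$ the $T$-forward value of the position in the share, multiplied by $\sigma_t$. The forward wealth is $X^\pi=x+\int\pi\,dR$. We also write $K^\pi:=1-\int\pi\,dR$.

\begin{definition}
A predictable process $\pi$ is admissible, written $\pi\in\mathcal A$, if $\int_0^T\pi_t^2dt<\infty$ a.s. and $\E[\sup_{t\le T}|X^\pi_t|^2]<\infty$.
\end{definition}

This is the tameness condition of \cite{Cerny}. Define $0\le u\le v\le\infty$ by
\[
e^{-u}:=\inf_{\pi\in\mathcal A}\E\big[(K_T^\pi)^2\big],\qquad e^{-v}:=\inf_{\pi\in\mathcal A}\E\big[((K_T^\pi)^+)^2\big].
\]
By \cite{Cerny} (see also \cite[(1.5)]{CRS}), for $X\in\mathcal L^2(P)$ we have
\[
V_\theta(X)=\sup_{c\in\R}\left\{c-\frac1{2\theta}-\frac\theta2\E\big[((c-X)^+)^2\big]\right\},
\]
and the same formula without the positive part gives $U_\theta$. Since $\mathcal A$ is a cone, for $c>x$ the infimum of the last expectation over $X=X^\pi_T$ is $(c-x)^2e^{-v}$. The numbers $c\le x$ give at most $x-1/(2\theta)$. Maximizing over $c$, we recover the known formulas
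\begin{equation}\label{values}
\sup_{\pi\in\mathcal A}U_\theta(X_T^\pi)=x+\frac{e^u-1}{2\theta},\qquad\sup_{\pi\in\mathcal A}V_\theta(X_T^\pi)=x+\frac{e^v-1}{2\theta}.
\end{equation}
Thus $u=\ln(1+\SR^2)$ and $v=\ln(1+\MSR^2)$, and our task is to compare $v$ with $u$.

\subsection*{Local Sharpe ratios.}
Let $\psi(y):=((1-y)^+)^2-1+2y$. Then $0\le\psi(y)\le y^2$ and $\psi'(y)=2(y\wedge1)$. For $m\in\R$ we set
\begin{equation}\label{gh}
g_t(m):=\frac{m^2}{1+j_t},\qquad h_t(m):=\max_{q\in\R}\left\{2qm-q^2-\int\psi(q\xi_t(\zeta))\,d\zeta\right\}.
\end{equation}
Clearly $g_t\le h_t\le(1+j_t)g_t$. The numbers $g_t(\lambda_t)$ and $h_t(\lambda_t)$ are the local squared Sharpe ratio and its monotone counterpart. For constant coefficients they equal $u/T$ and $v/T$ (see \cite{CRS}).

\begin{definition}\label{class}
Let $0\le\delta<1$ and $1\le\gamma\le1/(1-\delta)$. Model \eqref{model} belongs to the class $\mathcal M(\rho,\delta,\gamma)$ if
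\begin{enumerate}
\item[(i)] $\lambda$ and $\xi$ are predictable for the filtration of $\bar W$, and $\lambda$ is bounded;
\item[(ii)] $j_t/(1+j_t)\le\delta$;
\item[(iii)] $h_t(\lambda_t)\le\gamma g_t(\lambda_t)$.
\end{enumerate}
\end{definition}

No Markov structure is required. For $\gamma=1/(1-\delta)$, condition (iii) follows from (ii).

\subsection*{Auxiliary results.}

\begin{lemma}\label{local}
Assume {\rm(ii)}. Let $q_t^*$ be the maximizer in \eqref{gh} for $m=\lambda_t$, and put $\varphi_t:=(q_t^*\xi_t)\wedge1$ and $d_t:=q_t^*-\lambda_t/(1+j_t)$. These processes are predictable and
\begin{equation}\label{localeq}
q_t^*+\langle\varphi_t,\xi_t\rangle=\lambda_t,\qquad(q_t^*)^2+\|\varphi_t\|^2=h_t(\lambda_t),\qquad d_t^2\le\delta\big(h_t(\lambda_t)-g_t(\lambda_t)\big).
\end{equation}
Moreover, $h_t(\lambda_t)=g_t(\lambda_t)$ if and only if $\lambda_t\xi_t\le1+j_t$ for almost all $\zeta$.
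\end{lemma}

\begin{proof}
We drop the index $t$. The first identity is the first-order condition. Its left side is continuous and strictly increasing in $q^*$, which gives predictability. The second identity follows from the first and from $2y(y\wedge1)-\psi(y)=(y\wedge1)^2$.

Let $q^0:=\lambda/(1+j)$ and $\chi:=\varphi-q^0\xi$. Then $d+\langle\chi,\xi\rangle=0$, so the decomposition $(q^*,\varphi)=q^0(1,\xi)+(d,\chi)$ is orthogonal in $\R\times L^2$. Hence $h(\lambda)-g(\lambda)=d^2+\|\chi\|^2$. By the Cauchy--Schwarz inequality $d^2\le j\|\chi\|^2$, that is, $(1+j)d^2\le j(h(\lambda)-g(\lambda))$.

Finally, if $h(\lambda)=g(\lambda)$, then $q^0\xi=\varphi\le1$. Conversely, if $q^0\xi\le1$, then $q^0$ solves the first-order condition, so $d=0$ and $\chi=0$.
\end{proof}

By the drift of a process we mean the density of $dt$ in its decomposition into a local martingale and an absolutely continuous part.

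\begin{lemma}\label{ito}
Let $dw_t=-f_tdt+p_td\bar W_t$ be an It\^o process and let $m_t:=\lambda_t-\rho p_t$. Let $K=K^\pi$, where $\pi$ is predictable and $\int_0^T\pi_t^2dt<\infty$. The drift of $K^2e^{-w}$ is
\begin{equation}\label{drift1}
e^{-w}\left[K_-^2\Big(f+\frac{p^2}2-g(m)\Big)+(1+j)\Big(\pi-\frac{mK_-}{1+j}\Big)^2\right].
\end{equation}
The drift of $(K^+)^2e^{-w}$ is nonnegative on $\{K_-\le0\}$. On $\{K_->0\}$, with $q:=\pi/K_-$, it equals
\begin{equation}\label{drift2}
e^{-w}K_-^2\left[f+\frac{p^2}2-\Big(2qm-q^2-\int\psi(q\xi)\,d\zeta\Big)\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(y)$ be $y^2$ or $(y^+)^2$. It\^o's formula applies because $\phi'$ is Lipschitz (see \cite[Section IV.7]{Protter}). The drift of $\phi(K)$ is
\[
-\phi'(K_-)\pi\lambda+\tfrac12\phi''(K_-)\pi^2+\int\big[\phi(K_--\pi\xi)-\phi(K_-)+\phi'(K_-)\pi\xi\big]d\zeta.
\]
The drift of $e^{-w}$ is $e^{-w}(f+p^2/2)$, and the covariation of the two processes has density $e^{-w}\phi'(K_-)\pi\rho p$. The product rule gives both assertions.
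\end{proof}

\section{Upper bound for the monotone value.}

From now on we write
\[
k:=1-2\rho^2,\qquad k':=1-2\rho^2(1-\delta)=k+2\rho^2\delta.
\]
For $k>0$ the constant $C=\gamma k'/k$ of \eqref{C} satisfies
\begin{equation}\label{ident}
Ck-k'=(\gamma-1)k',\qquad C-\gamma=\frac{2\rho^2\delta C}{k'}.
\end{equation}

\begin{lemma}\label{key}
Suppose that $\rho^2<1/2$ and that the model belongs to $\mathcal M(\rho,\delta,\gamma)$. Then for all $p\in\R$
\[
(q_t^*-C\rho p)^2+\|\varphi_t\|^2-\frac{C^2p^2}2\le C\Big(g_t(\lambda_t-\rho p)-\frac{p^2}2\Big).
\]
\end{lemma}

\begin{proof}
Write $g=g_t(\lambda_t)$ and $h=h_t(\lambda_t)$. By \eqref{localeq}, the right side minus the left side equals
\[
Cg-h+2C\rho d_tp+\frac C2\Big(Ck-1+\frac{2\rho^2}{1+j_t}\Big)p^2.
\]
By Definition \ref{class} and \eqref{ident}, this is at least
\[
(C-\gamma)g+2C\rho d_tp+\frac C2(\gamma-1)k'p^2.
\]
The two outer coefficients are nonnegative and their product is $C^2\rho^2\delta(\gamma-1)g$. By \eqref{localeq} this product is at least $(C\rho d_t)^2$, so the polynomial is nonnegative.
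\end{proof}

\begin{theorem}\label{upper}
If $\rho^2<1/2$, then $v\le Cu$ for every model in $\mathcal M(\rho,\delta,\gamma)$.
\end{theorem}

\begin{proof}
We use the theorem of Kobylanski \cite{Kob}. In a Brownian filtration, consider a backward equation with bounded terminal value and a predictable driver which is continuous in $p$ and bounded in modulus by a constant times $1+p^2$. Then there is a solution $(w,p)$ with $w$ bounded and $\E\int_0^Tp_t^2dt<\infty$. We apply this in the filtration of $\bar W$ to
\[
dw_t=-f_tdt+p_td\bar W_t,\qquad f_t=g_t(\lambda_t-\rho p_t)-\frac{p_t^2}2,\qquad w_T=0.
\]

\medskip\noindent
1. We show that $u=w_0$. By \eqref{drift1}, for each $\pi\in\mathcal A$ the process $(K^\pi)^2e^{-w}$ is a local submartingale with integrable supremum. Hence $\E[(K_T^\pi)^2]\ge e^{-w_0}$.

Now let $q:=(\lambda-\rho p)/(1+j)$, $K:=\mathcal E(-\int q\,dR)$ and $\pi:=qK_-$, where $\mathcal E$ is the stochastic exponential. Then $K=K^\pi$, and $K^2e^{-w}$ is a nonnegative local martingale. So $\E[K_T^2]\le e^{-w_0}$, and $\E[K_\tau^2]$ is bounded over stopping times $\tau\le T$. Along a localizing sequence,
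\[
\E[K_{\tau_n}^2]=1+\E\int_0^{\tau_n}\big((1+j_t)\pi_t^2-2\lambda_tK_t\pi_t\big)dt\ge\E\int_0^{\tau_n}\Big(\frac{\pi_t^2}2-2\lambda_t^2K_t^2\Big)dt.
\]
As $\lambda$ is bounded, $\E\int_0^T\pi_t^2dt<\infty$, and Doob's inequality gives $\pi\in\mathcal A$. Thus $u=w_0$ and the Markowitz problem has a solution.

\medskip\noindent
2. We show that $v\le Cw_0$. Put $\hat q:=q^*-C\rho p$ and
\[
D:=\mathcal E\left(-\int\hat q\,dW^1-C\int p\,d\bar W-\iint\varphi\,d\tilde N\right).
\]
Since $\varphi\le1$, $D$ is a nonnegative local martingale. The drift of $D^2e^{Cw}$ is $D_-^2e^{Cw}$ times
\begin{multline*}
\big(\hat q^2+2C\rho p\hat q+C^2p^2+\|\varphi\|^2\big)+\Big(\frac{C^2p^2}2-Cf\Big)-\big(2C\rho p\hat q+2C^2p^2\big)\\
=\hat q^2+\|\varphi\|^2-\frac{C^2p^2}2-Cf.
\end{multline*}
This is nonpositive by Lemma \ref{key}. Therefore $\E[D_\tau^2e^{Cw_\tau}]\le e^{Cw_0}$ for all stopping times $\tau\le T$. Because $w$ is bounded, $D$ is a square-integrable martingale, and $\E[D_T^2]\le e^{Cw_0}$.

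By \eqref{localeq}, the predictable covariation of $D$ and $R$ has density
\[
-D_-\big(\hat q+C\rho p+\langle\varphi,\xi\rangle\big)=-D_-\lambda.
\]
Hence, for $\pi\in\mathcal A$, the product $DK^\pi$ is a local martingale with integrable supremum. It follows that
\[
1=\E[D_TK_T^\pi]\le\E[D_T(K_T^\pi)^+]\le e^{Cw_0/2}\sqrt{\E[((K_T^\pi)^+)^2]},
\]
which gives $v\le Cw_0$.
\end{proof}

\begin{remark}
If $\delta=0$, Lemma \ref{key} is an identity with $C=1$ for every $\rho$. The proof then gives the equality $u=v$ of \cite{TZ}. If nothing is assumed about the local Sharpe ratios, we take $\gamma=1/(1-\delta)$ and obtain
\[
C=1+\frac{\delta}{(1-\delta)(1-2\rho^2)}.
\]
\end{remark}

\section{A family of explicit models.}

Replacing $\bar W$ by $-\bar W$ changes the sign of $\rho$ and preserves Definition \ref{class}, so we may assume that $\rho\le0$. Fix $\delta\in(0,1)$ and let $j:=\delta/(1-\delta)$. Take $\ell>0$, $\kappa\in\R$, $\beta\ge0$ and a continuous function $A\colon(0,\infty)\to(0,\infty)$. Suppose that $Y$ is a positive strong solution of
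\begin{equation}\label{Y}
dY_t=(\beta-\kappa A(Y_t))dt+\sqrt{A(Y_t)}\,d\bar W_t,\qquad Y_0=y_0>0,
\end{equation}
and set
\begin{equation}\label{coef}
\lambda_t:=\ell\sqrt{A(Y_t)},\qquad\xi_t(\zeta):=\frac{\mathbf 1_{\{\zeta\le jA(Y_t)\}}}{\sqrt{A(Y_t)}}.
\end{equation}
Then $j_t=j$. With $A=A(Y_t)$ we have $g_t(\sqrt A\,m)=A\bar g(m)$ and $h_t(\sqrt A\,m)=A\bar h(m)$, where
\[
\bar g(m):=(1-\delta)m^2,\qquad\bar h(m):=\max_q\{2qm-q^2-j\psi(q)\}=\bar g(m)+\delta\big((m-1-j)^+\big)^2.
\]
The maximum is attained at $\bar q(m):=\max\{m/(1+j),m-j\}$. For $m\ge1+j$ we can also write $\bar h(m)=(m-j)^2+j$. The quotient of the local squared Sharpe ratios is the constant
\[
\Gamma(\ell):=\frac{\bar h(\ell)}{\bar g(\ell)}=1+j\left(\Big(1-\frac{1+j}\ell\Big)^+\right)^2.
\]
It equals $1$ for $\ell\le1+j$ and then increases to $1+j=1/(1-\delta)$.

\subsection*{The verification theorem.}
Define
\[
F(p):=\bar g(\ell+|\rho|p)-\frac{p^2}2-\kappa p,\qquad G(p):=\bar h(\ell+|\rho|p)-\frac{p^2}2-\kappa p,
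\]
and for $H\in\{F,G\}$ let
\[
\mathcal L_Hw:=w_t+\beta w_y+A(y)\Big(\frac12w_{yy}+H(w_y)\Big).
\]
Subscripts of the function $w(t,y)$ denote partial derivatives.

\begin{theorem}[Verification Theorem]\label{ver}
Let $w\in\mathcal C^{1,2}([0,T]\times(0,\infty))$.
\begin{enumerate}
\item[(a)] If $w\ge0$ and $\mathcal L_Fw\le0$, then $u\le w(0,y_0)$. If $w\ge0$ and $\mathcal L_Gw\le0$, then $v\le w(0,y_0)$.
\item[(b)] Let $\bar y\in(y_0,\infty]$. Suppose that on $[0,T]\times(0,\bar y)$ the functions $A$ and $w_y$ are bounded and $\mathcal L_Gw\ge0$. Suppose also that $w(T,\cdot)\le0$, and that $w(\cdot,\bar y)\le0$ if $\bar y<\infty$. Then $v\ge w(0,y_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{ito} to the process $w(t,Y_t)$. Here $p=\sqrt A\,w_y$ and $m=\sqrt A(\ell+|\rho|w_y)$, so
\[
f+\frac{p^2}2-g(m)=-\mathcal L_Fw,\qquad f+\frac{p^2}2-h(m)=-\mathcal L_Gw.
\]

In (a), for every $\pi\in\mathcal A$ the process $K^2e^{-w}$, respectively $(K^+)^2e^{-w}$, is a local submartingale dominated by $\sup_tK_t^2$. It is thus a submartingale, and the claim follows from $e^{-w}\le1$.

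In (b), let $\tau:=\inf\{t\colon Y_t\ge\bar y\}\wedge T$ and
\[
q_t:=\sqrt{A(Y_t)}\,\bar q\big(\ell+|\rho|w_y(t,Y_t)\big)\mathbf 1_{\{t\le\tau\}}.
\]
Both $q$ and $\lambda$ are bounded up to $\tau$. Hence the Lipschitz equation $dK=-qK_-^+dR$, $K_0=1$, has a solution with square-integrable supremum, and $\pi:=qK_-^+$ is admissible. By \eqref{drift2}, the process $(K^+)^2e^{-w}$ stopped at $\tau$ is a nonnegative local supermartingale. Since $K_T=K_\tau$ and $w(\tau,Y_\tau)\le0$, we get $\E[(K_T^+)^2]\le e^{-w(0,y_0)}$.
\end{proof}

\subsection*{Models with a bounded market price of risk.}
Let $s(z):=1/(1+e^{-z})$, let $n\ge1$, and consider
\begin{equation}\label{bounded}
dZ_t=-n\Big(\frac{1-s(Z_t)}2+\kappa s(Z_t)\Big)dt+\sqrt n\,d\bar W_t,\qquad\lambda_t=\ell\sqrt n\,s(Z_t),\qquad\sigma_t=s(Z_t).
\end{equation}
The coefficients are smooth, bounded and Lipschitz, and the factor has constant nonzero volatility. So the assumptions of \cite[Theorem 4.1]{TZ} hold. By It\^o's formula, $Y:=\ln(1+e^Z)$ solves \eqref{Y} with
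\[
\beta=0,\qquad A(y)=n(1-e^{-y})^2.
\]
We add the jumps \eqref{coef}. Each of them multiplies the price by $1+n^{-1/2}$, and they arrive with intensity $jn\,s(Z_t)^2$. Whenever we refer to model \eqref{bounded}, these jumps are included. The model belongs to $\mathcal M(\rho,\delta,\Gamma(\ell))$.

\begin{lemma}\label{slopes}
In model \eqref{bounded} the following hold.
\begin{enumerate}
\item[(a)] If $p>0$ and $F(p)\le0$, then $u\le py_0$ for all $n$ and $T$.
\item[(b)] If $M>0$ and $G>0$ on $[0,M]$, then $\liminf_{nT\to\infty}v\ge My_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) take $w=py$ in Theorem \ref{ver}(a).

For (b) let $2\mu:=\min_{[0,M]}G$ and $L\ge\max\{1,M/(2\mu)\}$. Put $\Phi(y):=L(1-e^{-y/L})$ and
\[
w(t,y):=\frac{T-t}T\Big(M\Phi(y)-\frac{M^2L^2}{4\mu nT}\Big).
\]
Then $0\le w_y\le M$, $w_{yy}\ge-M/L\ge-2\mu$ and $\Phi\le L\sqrt{A/n}$. Consequently
\[
\mathcal L_Gw\ge\frac{M^2L^2}{4\mu nT^2}-\frac{ML}{T\sqrt n}\sqrt A+\mu A=\mu\Big(\sqrt A-\frac{ML}{2\mu T\sqrt n}\Big)^2\ge0.
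\]
Theorem \ref{ver}(b) with $\bar y=\infty$ gives $v\ge M\Phi(y_0)-M^2L^2/(4\mu nT)$. We let $nT\to\infty$ and then $L\to\infty$.
\end{proof}

\section{Choice of the parameters.}

In view of Lemma \ref{slopes}, we want $G$ to stay positive as far as possible beyond a zero of $F$.

\begin{lemma}\label{sub}
Let $\rho^2<1/2$, $1\le\gamma\le1+j$ and $0<c<C$. There exist $\ell>0$, $\kappa\in\R$ and $p>0$ such that $\Gamma(\ell)\le\gamma$, $F(p)=0$ and $G>0$ on $[0,cp]$. If $\gamma=1$, then $\ell$ can be any number in $(0,1+j)$.
\end{lemma}

\begin{proof}
Since $C$ is continuous in $\gamma$, we may assume that $\gamma<1+j$. For given $\ell$ and $p$ we choose $\kappa$ so that $F(p)=0$. The derivative of $\bar h$ has Lipschitz constant $2$ and $2\rho^2<1$, so $G$ is concave. Also $G(0)>0$. It therefore suffices to find $\ell$ and $p$ for which
\[
\Delta_c(p):=G(cp)-cF(p)=\bar h(\ell+c|\rho|p)-\frac{c^2p^2}2-c\Big(\bar g(\ell+|\rho|p)-\frac{p^2}2\Big)
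\]
is positive, or for which $\Delta_C(p)=0$. Note that $\Delta_c$ does not involve $\kappa$.

\medskip\noindent
Case I:\quad $\gamma=1$.

\medskip\noindent
Take any $\ell\in(0,1+j)$. As $p\to\infty$, we have $\Delta_c(p)=\frac c2(k'-ck)p^2+O(p)$. This is eventually positive because $c<k'/k$.

\medskip\noindent
Case II:\quad $\gamma>1$ and $\rho=0$.

\medskip\noindent
Take $\ell$ with $\Gamma(\ell)=\gamma$. Here $C=\gamma$, and $\Delta_c(p)\to(\gamma-c)\bar g(\ell)>0$ as $p\to0$.

\medskip\noindent
Case III:\quad $\gamma>1$ and $\rho\ne0$.

\medskip\noindent
Take $\ell>1+j$ with $\Gamma(\ell)=\gamma$, and put $d:=\delta(\ell-1-j)>0$. Then $d^2=\delta(\gamma-1)\bar g(\ell)$. Using $\bar h(m)=(m-j)^2+j$ and \eqref{ident}, for $p\ge0$ we obtain
\[
\Delta_C(p)=-(C-\gamma)\bar g(\ell)+2C|\rho|dp-\frac C2(\gamma-1)k'p^2=-\frac C2(\gamma-1)k'\Big(p-\frac{2|\rho|d}{(\gamma-1)k'}\Big)^2.
\]
So $\Delta_C$ has a positive zero.
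\end{proof}

\begin{lemma}\label{super}
Let $\rho^2\ge1/2$. For every $\ell\in(j,1+j)$ sufficiently close to $1+j$ there exist $\kappa>0$ and $p>0$ such that $F(p)<0$ and $G>0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
For $p>0$ we have $F(p)=p(\Theta_F(p)-\kappa)$ and $G(p)=p(\Theta_G(p)-\kappa)$, where
\[
\Theta_F(p)=\frac{(1-\delta)\ell^2}p+2(1-\delta)|\rho|\ell-\frac{k'p}2,\qquad\Theta_G(p)=\Theta_F(p)+\frac{\delta\big((\ell+|\rho|p-1-j)^+\big)^2}p.
\]
Since $\bar h(m)\ge(m-j)^2$ for $m\ge j$, and $\rho^2\ge1/2$, we get
\begin{equation}\label{theta}
\Theta_G(p)\ge\frac{(\ell-j+|\rho|p)^2-p^2/2}p\ge2|\rho|(\ell-j)>0.
\end{equation}
It remains to show that $\inf\Theta_F<\inf\Theta_G$, because any positive $\kappa$ strictly between these numbers will then do.

\medskip\noindent
Case I:\quad $k'>0$.

\medskip\noindent
Then $\inf\Theta_F=-\infty$. This case includes $\rho^2=1/2$.

\medskip\noindent
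Case II:\quad $k'\le0$.

\medskip\noindent
Then $k<0$. As $p\to\infty$ we have $\Theta_G(p)=-kp/2+O(1)$, so $\Theta_G$ tends to infinity at both ends of $(0,\infty)$ and has a minimizer $p_G$. If the two infima were equal, $p_G$ would minimize $\Theta_F$ and satisfy $\ell+|\rho|p_G\le1+j$. For $k'=0$ the function $\Theta_F$ has no minimizer. For $k'<0$ its only minimizer is $\ell\sqrt{2(1-\delta)/|k'|}$, which violates the last inequality when $\ell$ is close to $1+j$.
\end{proof}

\section{General result.}

\begin{theorem}\label{main}
Fix $T>0$, $\rho\in[-1,1]$, $\delta\in(0,1)$, $\gamma\in[1,1/(1-\delta)]$ and $u_0>0$. The supremum of $v$ over all models in $\mathcal M(\rho,\delta,\gamma)$ with $u\le u_0$ equals
\[
\gamma\,\frac{1-2\rho^2(1-\delta)}{1-2\rho^2}\,u_0\quad\text{if }\rho^2<\frac12,\qquad\qquad+\infty\quad\text{if }\rho^2\ge\frac12.
\]
It is approached by models of the form \eqref{bounded} (with $-\bar W$ in place of $\bar W$ if $\rho>0$) whose relative price jumps tend to zero.
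\end{theorem}

\begin{proof}
Let $\rho^2<1/2$. By Theorem \ref{upper} the supremum is at most $Cu_0$. Given $c\in(0,C)$, take $\ell,\kappa,p$ from Lemma \ref{sub} and start the factor so that $y_0=u_0/p$. By Lemma \ref{slopes}, $u\le u_0$ for all $n$, and $\liminf_{n\to\infty}v\ge cu_0$.

Let $\rho^2\ge1/2$. Take $\ell,\kappa,p$ from Lemma \ref{super} and again $y_0=u_0/p$. Then $\Gamma(\ell)=1$ and $u\le u_0$ for all $n$. Lemma \ref{slopes}(b) applies with every $M$, so $v\to\infty$ as $n\to\infty$.
\end{proof}

\begin{remark}
The theorem also shows how the Markowitz strategy performs under the monotone criterion. Let $\hat X$ be a Markowitz optimal terminal wealth. For $\rho^2<1/2$, the inequality $V_\theta\ge U_\theta$ and \eqref{values} show that $V_\theta(\hat X)$ is within $(e^{Cu}-e^u)/(2\theta)$ of the monotone optimum.

For any $\rho$, the function $c\mapsto U_\theta(x+c(\hat X-x))$ is maximal at $c=1$, so $\E[\hat X]-x=2(U_\theta(\hat X)-x)$. Taking $Q=P$ in \eqref{V} gives
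\[
V_\theta(\hat X)\le x+\frac{e^u-1}\theta.
\]
Hence, for $\rho^2\ge1/2$, $\delta\in(0,1)$ and any $\varepsilon>0$, there is a model in $\mathcal M(\rho,\delta,1)$ in which $V_\theta(\hat X)\le x+\varepsilon$ while the monotone optimum exceeds $x+1/\varepsilon$.
\end{remark}

\begin{remark}\label{cojump}
Theorem \ref{upper} has no analogue for a factor which jumps together with the price, even if the factor is independent of $W^1$. Let $0<\varepsilon<1/2$ and let $\tau$ be the time of the first atom of $N$ with $\zeta\le\varepsilon$. Put
\[
\lambda_t:=\mathbf 1_{\{t\le\tau\}},\qquad\xi_t:=\mathbf 1_{\{t\le\tau\}}\Big(\tfrac23\mathbf 1_{(0,\varepsilon/2]}+\mathbf 1_{(\varepsilon/2,\varepsilon]}\Big).
\]
Conditions (ii) and (iii) of Definition \ref{class} hold with $\delta=\varepsilon$ and, by Lemma \ref{local}, with $\gamma=1$. Before $\tau$ we have $dR=(1-5\varepsilon/6)dt+dW^1$. The admissible strategy $\pi=\frac32K_-^+$ makes $K$ nonpositive from $\tau$ on, so
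\[
\E[(K_T^+)^2]=\exp\left\{\Big(-\varepsilon-3\big(1-\tfrac{5\varepsilon}6\big)+\tfrac94\Big)T\right\}\qquad\text{and}\qquad v\ge\tfrac34(1-2\varepsilon)T.
\]
Now take any $\pi\in\mathcal A$ and $L\in(0,1)$. The process $K_t^2(L\mathbf 1_{\{t<\tau\}}+\mathbf 1_{\{t\ge\tau\}})$ has drift $\pi^2$ after $\tau$. Before $\tau$ its drift is
\[
\frac\varepsilon2\Big(\big(K-\tfrac23\pi\big)^2+(K-\pi)^2\Big)+L\Big(\pi^2-2\big(1-\tfrac{5\varepsilon}6\big)K\pi-\varepsilon K^2\Big).
\]
The first term is a positive definite form in $(K,\pi)$. So for some $L$ depending only on $\varepsilon$ the process is a submartingale. Thus $u\le\ln(1/L)$ for all $T$, while $v\to\infty$ as $T\to\infty$.
\end{remark}

\section{Explosion in the square root factor model.}

We now add price jumps to the Heston model considered in \cite[Section 7]{TZ}:
\begin{equation}\label{heston}
\left\{
\begin{aligned}
dS_t&=S_{t-}\Big(r\,dt+\bar\sigma\big(\ell Z_tdt+\sqrt{Z_t}\,dW_t^1+dJ_t-jZ_tdt\big)\Big),\\
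dZ_t&=\kappa(\bar z-Z_t)dt+\sqrt{Z_t}\,d\bar W_t,\qquad Z_0=z_0>0,\quad2\kappa\bar z>1.
\end{aligned}
\right.
\end{equation}
Here $\bar\sigma>0$, and $J$ counts the atoms of $N$ with $\zeta\le jZ_t$. This is \eqref{Y}--\eqref{coef} with $Y=Z$, $A(y)=y$, $\beta=\kappa\bar z$ and $\sigma_t=\bar\sigma\sqrt{Z_t}$. The market price of risk is unbounded, and the difference between the two values can now be infinite in a single model.

\begin{theorem}\label{explosion}
Let $-1\le\rho<-1/\sqrt2$ and $\delta\in(0,1)$, and take $\ell,\kappa,p$ as in Lemma \ref{super}. In model \eqref{heston} the two local Sharpe ratios coincide, and $u\le p(z_0+\kappa\bar zT)$ for every $T$. The number
\[
T^*:=\int_0^\infty\frac{dy}{G(y)}
\]
is finite, and $v=+\infty$ if and only if $T\ge T^*$.
\end{theorem}

\begin{proof}
We have $\Gamma(\ell)=1$. The bound for $u$ follows from Theorem \ref{ver}(a) with $w=py+\beta p(T-t)$. The function $G$ is positive on $[0,\infty)$ and $G(y)/y^2\to\rho^2-1/2>0$. Hence $T^*<\infty$, and the solution of $\alpha_0'=G(\alpha_0)$, $\alpha_0(0)=0$, exists on $[0,T^*)$. For $T<T^*$ the nonnegative function
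\[
w=\alpha_0(T-t)y+\beta\int_0^{T-t}\alpha_0(s)ds
\]
satisfies $\mathcal L_Gw=0$, so $v<\infty$.

The investor may stop trading, so $v$ is nondecreasing in $T$. It is therefore enough to find, for each $M>0$, a horizon $T<T^*$ with $v\ge Mz_0$. Choose $0<\eta<\min_{[0,M]}G$ so small that
\[
T:=\int_0^M\frac{dy}{G(y)-\eta}<T^*.
\]
The solution of $\alpha'=G(\alpha)-\eta$, $\alpha(0)=0$, is increasing and of class $\mathcal C^2$ on $[0,T]$, and $\alpha(T)=M$. Take a smooth $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\varepsilon>0$ put
\[
\bar\alpha(t,y):=\alpha\big((T-t)\chi(\varepsilon\ln y)\big),\qquad w(t,y):=y\,\bar\alpha(t,y).
\]
Then $0\le\bar\alpha\le M$. Since $\alpha'>0$ and $\chi\le1$, we also have $w_t\ge-y(G(\bar\alpha)-\eta)$.

For $y\le1$ we have $w_y=\bar\alpha$ and $w_{yy}=0$, so $\mathcal L_Gw\ge\eta y$. For $y>1$ we have $w_y=\bar\alpha+O(\varepsilon)$ and $yw_{yy}=O(\varepsilon)$, uniformly in $(t,y)$. As $G$ is locally Lipschitz,
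\[
\mathcal L_Gw\ge\eta y-O(\varepsilon)(1+y)\ge0
\]
for small $\varepsilon$. The function $w$ vanishes for $t=T$ and for $y=\bar y:=e^{2/\varepsilon}$. Moreover, $w(0,z_0)=Mz_0$ once $\varepsilon\ln z_0\le1$. Theorem \ref{ver}(b) gives $v\ge Mz_0$.
\end{proof}

For example, by \eqref{theta} and Case I of Lemma \ref{super}, the conclusion holds for $\rho=-0.8$, $\delta=1/4$, $\ell=\kappa=1$ and any $\bar z>1/2$.

\section{Conclusion.}

For a Brownian factor and a bounded market price of risk, we found the best bound for the monotone value in terms of the Markowitz value and the parameters $\rho$, $\delta$ and $\gamma$. At a given Markowitz value, the equality proved in \cite{TZ} is stable under a small share of jump risk, uniformly over these models, exactly when $\rho^2<1/2$. For larger correlations, agreement of the two criteria in every frozen market gives no control over the dynamic problem. Our extremal models have large $T\sup\lambda^2$. We have not determined the best bound when this quantity is prescribed as well.

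\begin{thebibliography}{99}

\bibitem{Cerny} A. \v{C}ern\'y, \emph{Semimartingale theory of monotone mean--variance portfolio allocation}, Math. Finance 30 (2020), 1168--1178.

\bibitem{CK} A. \v{C}ern\'y, J. Kallsen, \emph{On the structure of general mean-variance hedging strategies}, Ann. Probab. 35 (2007), 1479--1531.

\bibitem{CRS} A. \v{C}ern\'y, J. Ruf, M. Schweizer, \emph{Dynamically optimal portfolios for monotone mean--variance preferences}, Math. Oper. Res., doi:10.1287/moor.2025.1136; arXiv:2503.08272.

\bibitem{Hobson} D. Hobson, \emph{Stochastic volatility models, correlation, and the $q$-optimal measure}, Math. Finance 14 (2004), 537--556.

\bibitem{HSX} Y. Hu, X. Shi, Z. Q. Xu, \emph{Constrained monotone mean-variance problem with random coefficients}, SIAM J. Financial Math. 14 (2023), 838--854.

\bibitem{Kob} M. Kobylanski, \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab. 28 (2000), 558--602.

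\bibitem{LLP1} Y. Li, Z. Liang, S. Pang, \emph{Continuous-time monotone mean-variance portfolio selection in jump-diffusion model}, arXiv:2211.12168.

\bibitem{LLP2} Y. Li, Z. Liang, S. Pang, \emph{Comparison between mean-variance and monotone mean-variance preferences under jump diffusion and stochastic factor model}, Math. Oper. Res.

\bibitem{LLP3} Y. Li, Z. Liang, S. Pang, \emph{Monotone mean-variance portfolio selection in semimartingale markets: martingale method}, arXiv:2403.06190.

\bibitem{MMRT} F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga, \emph{Portfolio selection with monotone mean-variance preferences}, Math. Finance 19 (2009), 487--521.

\bibitem{Protter} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd edition, Springer, Berlin, 2005.

\bibitem{SZ} Y. Shen, B. Zou, \emph{Cone-constrained monotone mean-variance portfolio selection under diffusion models}, SIAM J. Financial Math. 13 (2022), SC99--SC112.

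\bibitem{SL} M. S. Strub, D. Li, \emph{A note on monotone mean--variance preferences for continuous processes}, Oper. Res. Lett. 48 (2020), 397--400.

\bibitem{TZ} J. Trybu{\l}a, D. Zawisza, \emph{Continuous-time portfolio choice under monotone mean-variance preferences---stochastic factor case}, Math. Oper. Res. 44 (2019), 966--987.

\bibitem{Zari} T. Zariphopoulou, \emph{A solution approach to valuation with unhedgeable risks}, Finance Stoch. 5 (2001), 61--82.

\end{thebibliography}

\end{document}
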